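\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Necessary and Sufficient Conditions for Scale-free Output and Regulated Output Synchronization of Heterogeneous Linear Agents by Linear Time-invariant Protocols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
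In this paper, we determine which families of continuous-time linear agent models admit scale-free linear time-invariant protocols, with localized information exchange over fixed directed graphs, for output and regulated output synchronization. The agents need not be identical, introspective or right-invertible, and the family may be infinite. The answer depends on the hidden outputs, which are the free outputs that an agent cannot see in its local measurement. For an exosystem with imaginary spectrum, regulated output synchronization is solvable if and only if each model can be regulated on its own, no hidden output grows exponentially, and one polynomial matrix of full column rank filters every hidden output so that its first non-decaying component is bounded. For scalar outputs, the last condition allows simple imaginary poles anywhere, but multiple ones only at finitely many frequencies and with bounded order. Without an exosystem, the non-decaying parts of all hidden outputs must span a finite-dimensional space. The protocols are explicit and use no information about the graph or the number of agents.
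\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes when its agents, using information from their neighbors only, approach a common trajectory. A protocol design is called \emph{scale-free} if it is carried out once and then works for any number of agents and any graph with the required connectivity.

For identical agents, graph-independent linear protocols are available when no mode is exponentially unstable, even if the agents are non-introspective, that is, have no measurement of their own state \cite{scardovi,tuna,liu-h2}. Nonlinear adaptive designs for identical agents appear in \cite{adaptive}. In the negative direction, standard high-order consensus protocols lose stability on large networks such as directed rings \cite{tegling}.

Heterogeneous agents need a common internal model in order to synchronize \cite{wieland}. General non-introspective agents are treated in \cite{grip12,grip13} by distributed high-gain observers. The gains are tuned to the network, so those designs are not scale-free. Graph-independent results exist for special classes, notably passive agents on strongly connected graphs \cite{chopra}.

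The closest earlier work is that of Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source}. Their Theorems 1 and 2 give scale-free output and regulated output synchronization of heterogeneous agents that are stabilizable, detectable and right-invertible, and whose entire state is detectable from a local measurement. The design also uses a common bound on the orders of the infinite zeros. The extensions to discrete time \cite{discrete} and to disturbances \cite{hinf} likewise require heterogeneous agents to be introspective.

In this paper, we keep the protocol class and the graphs of \cite{source}, drop all of these assumptions on the agents, and give \textbf{necessary and sufficient} solvability conditions (Theorems \ref{thm1} and \ref{thm2}). In particular:
\begin{itemize}
\item Introspection is not needed. Both problems are solvable for every finite family of right-invertible models whose locally unobservable modes lie in the closed left half plane.
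\item Regulated output synchronization is solvable for large infinite families. Non-introspective agents may have any order, and may oscillate at frequencies unknown to the other agents.
\item Heterogeneity creates an obstruction of its own. With scalar outputs, hidden outputs can have multiple imaginary poles at only finitely many frequencies over the whole family. For a fixed message dimension, the number of these frequencies is at most proportional to the largest order of an agent with its protocol.
\end{itemize}
All necessity statements concern finite-dimensional linear time-invariant protocols. They hold even if only unweighted graphs of in-degree at most two are admitted.

\subsection*{Notations and definitions}

We write $\partial=d/dt$, and $\col$ for vertical stacking. A \emph{signal} is a real function that is a finite sum of terms $v\,t^le^{\lambda t}$. Its \emph{exponents} $\lambda$ are the poles of its Laplace transform $\Lap y$. Deleting the terms with $\operatorname{Re}\lambda<0$ gives its \emph{persistent part}. A signal is bounded if and only if $\Lap y$ has no poles in the open right half plane and only simple poles on the imaginary axis. For a polynomial matrix $R$, the difference $\Lap(R(\partial)y)-R\,\Lap y$ is polynomial. A real rational matrix, proper or not, is \emph{stable} if it has no pole in $\operatorname{Re}s\ge0$.

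The \emph{undetectable subspace} $\cN$ of a pair $(C,A)$ is the intersection of its unobservable subspace with the spectral subspace of $A$ for $\operatorname{Re}s\geq0$. The pair induced modulo $\cN$ is detectable. Hence there is a $K$ such that $A-KC$ induces a Hurwitz map modulo $\cN$. We call $K$ a \emph{partial observer gain}. On $\cN$, the maps $A-KC$ and $A$ agree.

A graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means an edge $j\to i$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\ne i$. The set $\mathbb G^N$ consists of the graphs with a directed spanning tree. For these, zero is a simple eigenvalue of $L$ with eigenvector $\mathbf 1$, and the other eigenvalues have positive real part \cite{ren}.

For a nonempty node set $\mathscr C$, the set $\mathbb G^N_{\mathscr C}$ consists of the graphs in which every node is reachable from $\mathscr C$. Put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. For such a graph, $\tilde L=[\tilde\ell_{ij}]=L+\diag\{\iota_i\}$ is a nonsingular M-matrix. By \cite[Ch.~6]{berman}, there is then a matrix $\Delta=\diag\{\delta_i\}>0$ with
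\begin{equation}\label{diag}
\Delta\tilde L+\tilde L\T\Delta>0.
\end{equation}

\section{Problem Formulation}

Let $\cF$ be a nonempty, possibly infinite, family of real models $(A,B,C,C^m)$ with a common output dimension $p$. A MAS consists of $N$ agents
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\R^p,\qquad z_i=C_i^mx_i,
\end{equation}
with models taken from $\cF$, repetitions allowed. Here $z_i$ is the local measurement, and $C_i^m=0$ is permitted. From the network, agent $i$ obtains
\[
\zeta_i=\sum_{j}\ell_{ij}y_j,\qquad \hat\zeta_i=\sum_j\ell_{ij}\eta_j,
\]
where $\eta_j\in\R^k$ is the message of agent $j$. As in \cite{source}, a protocol is a finite-dimensional system
\begin{equation}\label{prot}
\begin{aligned}
\dot x_{i,c}&=A_{i,c}x_{i,c}+B_{i,c}\col(\zeta_i,\hat\zeta_i,z_i),\\
u_i&=C_{i,c}x_{i,c}+D_{i,c}\col(\zeta_i,\hat\zeta_i,z_i),\qquad \eta_i=M_{i,c}x_{i,c}.
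\end{aligned}
\end{equation}

\begin{problem}\label{p1}
The \textbf{scalable output synchronization problem} for $\cF$ is to choose $k$, and one protocol \eqref{prot} for each model in $\cF$, such that $y_i-y_j\to0$ for all $i,j$. This must hold for every $N$, every choice of models, every graph in $\mathbb G^N$ and all initial conditions.
\end{problem}

For regulation, the reference comes from an exosystem
\begin{equation}\label{exo}
\dot x_r=A_rx_r,\qquad y_r=C_rx_r\in\R^p,
\end{equation}
where, as in \cite{source}, the spectrum of $A_r$ lies on the imaginary axis. In \eqref{prot}, $\zeta_i$ is then replaced by
\[
\tilde\zeta_i=\zeta_i+\iota_i(y_i-y_r)=\sum_j\tilde\ell_{ij}(y_j-y_r).
\]

\begin{problem}\label{p2}
The \textbf{scalable regulated output synchronization problem} for $\cF$ and \eqref{exo} is to choose $k$, and one protocol for each model in $\cF$ and each value of $\iota_i$, such that $y_i-y_r\to0$ for all $i$. This must hold for every $N$, every choice of models, every $\mathscr C$, every graph in $\mathbb G^N_{\mathscr C}$ and all initial conditions.
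\end{problem}

Thus a design may use the family $\cF$, but an agent does not know which models the other agents have.

\begin{definition}
A \textbf{regulator} for a model and an exosystem is a controller
\begin{equation}\label{reg}
\dot\xi=A_g\xi+B_g\col(\eps,z),\qquad u=C_g\xi+D_g\col(\eps,z)
\end{equation}
which, when fed with $\eps=y-y_r$, gives $y-y_r\to0$ for all initial conditions. It is \textbf{internally stabilizing} if also $(x,\xi)\to0$ whenever $x_r=0$.
\end{definition}

Existence of a regulator is a classical question about a single plant \cite{wonham}. We need two elementary facts.

\begin{lemma}\label{lreg}
(a) A regulator keeps the above convergence properties if an exponentially decaying function is added to its input $\eps$.

(b) A right-invertible model has a regulator for every exosystem.
\end{lemma}

\begin{proof}
(a) Write the closed loop, including the exosystem, as $\dot\vartheta=A_{cl}\vartheta+B_{cl}n$ and $y-y_r=C_{cl}\vartheta$, where $n$ is the added function. The matrix $C_{cl}e^{A_{cl}t}$ decays exponentially, so $y-y_r\to0$ by variation of constants. In the internally stabilizing case with $x_r=0$, the state $(x,\xi)$ obeys a Hurwitz system driven by $n$.

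(b) Let $a$ be the characteristic polynomial of $\diag\{A,A_r\}$ and let $G=a\,C(sI-A)^{-1}B$. Smooth trajectories satisfy $a(\partial)\eps=G(\partial)u$. The polynomial matrix $G$ has full row rank, so $GM=bI$ for some polynomial matrix $M$ and polynomial $b\neq0$. Divide a Hurwitz polynomial $\gamma$ by $a$ to get $\gamma=ac-e$ with $\deg e<\deg a$. Consider the controller
\[
(bc)(\partial)v=e(\partial)\eps,\qquad u=M(\partial)v.
\]
If $\deg\gamma$ is large, then $u$ is a linear function of the state of an observer-form realization of the first equation. So the controller has the form \eqref{reg}, and it gives $\gamma(\partial)\eps=0$.
\end{proof}

\begin{definition}
A \textbf{hidden output} of a model is a signal $h(t)=Ce^{At}x_0$ with $C^me^{At}x_0\equiv0$. We denote by $\cH$ the linear span of the persistent parts of the hidden outputs of all models in $\cF$.
\end{definition}

The hidden outputs of one model form a linear space that is closed under $\partial$ and under taking persistent parts. Our results involve the following conditions, in which $h$ ranges over all hidden outputs of all models in $\cF$.

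\begin{condition}\label{c1}
No $h$ has an exponent with positive real part.
\end{condition}

\begin{condition}\label{c2}
The space $\cH$ is finite-dimensional.
\end{condition}

\begin{condition}\label{c3}
There is a real polynomial matrix $R(s)$, with $p$ columns and of rank $p$, such that for every $h$ the first component of $R(\partial)h$ that does not tend to zero, if there is one, is bounded.
\end{condition}

Condition \ref{c2} holds for every finite family. It implies Condition \ref{c3}, with $R=rI$ for a nonzero polynomial $r$ such that $r(\partial)\cH=0$.

\section{Scalable Output Synchronization}

\subsection{Architecture of the protocol}

The protocol has two modules. The first reconstructs $y_i-y_*$, where $y_*$ is a trajectory on which the network agrees. The second is a single-agent regulator driven by this estimate. The agreement mechanism in Step 3 is of the kind used for identical agents in \cite{scardovi,source}. Here it is applied to the errors of local observers, and the agents themselves are not homogenized.

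\subsection{Protocol design}

Suppose that Conditions \ref{c1} and \ref{c2} hold.

\textbf{Step 1: choosing the target model.} Choose an observable exosystem $(C_0,A_0)$ with imaginary spectrum whose outputs include $\cH$. The smallest choice, called the \emph{generator of $\cH$}, has state space $\cH$, with $A_0=\partial$ and $C_0h=h(0)$. Choose $H_0$ such that $A_0-H_0C_0$ is Hurwitz.

\textbf{Step 2: designing local observers.} With a partial observer gain $K_i$ for $(C_i^m,A_i)$, let
\begin{equation}\label{o1}
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+K_i(z_i-C_i^m\hat x_i).
\end{equation}

\textbf{Step 3: designing the collaborative module.} Let $\eta_i=\col(C_i\hat x_i,\chi_i)$, split $\hat\zeta_i=\col(\hat\zeta_i^1,\hat\zeta_i^2)$ accordingly, and let
\begin{equation}\label{o2}
\dot\theta_i=A_0\theta_i+H_0(\zeta_i-\hat\zeta_i^1-C_0\theta_i),\qquad
\dot\chi_i=A_0\chi_i+\theta_i-\hat\zeta_i^2.
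\end{equation}

\textbf{Step 4: obtaining the protocols.} Generate $u_i$ by a regulator for model $i$ and $(C_0,A_0)$, with $\eps$ replaced by
\begin{equation}\label{o3}
\hat\eps_i=C_i\hat x_i+C_0\chi_i.
\end{equation}

\begin{theorem}\label{thm1}
Problem \ref{p1} is solvable if and only if Conditions \ref{c1} and \ref{c2} hold and every model in $\cF$ has a regulator for the generator of $\cH$.

In that case, protocol \eqref{o1}--\eqref{o3} solves it for any target model in Step 1 for which all models have regulators. The outputs $y_i$ approach an output $y_*$ of the target model, and every such $y_*$ occurs for some initial condition.
\end{theorem}

\begin{remark}\label{rem1}
Under the assumptions of \cite{source}, each pair $(C^m,A)$ is detectable. Then all hidden outputs decay and Conditions \ref{c1}--\ref{c3} hold trivially. Regulators exist by Lemma \ref{lreg}(b). The solvability statements of \cite{source} are therefore special cases of Theorems \ref{thm1} and \ref{thm2}.
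\end{remark}

Both necessity proofs rest on the next two lemmas. In them, we fix a solution of Problem \ref{p1} or of Problem \ref{p2}. Put $d=p+k$ and $P=(I_p\;\;0)\in\R^{p\times d}$. A model together with its protocol (the one for $\iota_i=0$ in Problem \ref{p2}) is a system
\[
\dot X=\mathbf AX-\mathbf B\col(\zeta,\hat\zeta),\qquad v=\col(y,\eta)=\mathbf CX,\qquad X=\col(x,x_c).
\]
To each model we attach the strictly proper matrices
\[
F=\mathbf C(sI-\mathbf A+2\mathbf B\mathbf C)^{-1},\qquad T=2F\mathbf B.
\]
A \emph{word} of length $n$ is a product of $n$ such matrices $T$, belonging to arbitrary models. The word of length zero is $I_d$.

\begin{lemma}\label{lnet}
(a) For every word $V$ and every model, $PVF$ and $PV$ are stable.

(b) If $V$ and $W$ are words and $W$ has length at least two, then $PV(2I-W)^{-1}$ is stable.

(c) For every hidden output $h$ of a model, there is a constant vector $X_0$ with
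\begin{equation}\label{hid}
(I-T)P\T\Lap h=FX_0.
\end{equation}
\end{lemma}

\begin{proof}
We use networks with a root node $0$ that has no incoming edge and zero initial state. In Problem \ref{p2} we take $\mathscr C=\{0\}$ and $x_r=0$. Then $v_0\equiv0$, so all outputs tend to zero and have stable transforms. If the weights entering node $i$ sum to two, then
\[
\Lap v_i=F_iX_i(0)+\tfrac12T_i\sum_ja_{ij}\Lap v_j.
\]
Only node $1$ will have a nonzero initial state.

(a) In the path $0\to1\to\dots\to n$ with all weights equal to two, $\Lap y_n=PT_n\cdots T_2F_1X_1(0)$. So $PVF$ is stable, and hence so is $PVT$.

(b) Let $W=T_n\cdots T_1$ and $V=T_{n+l}\cdots T_{n+1}$. Take the path $1\to\dots\to n+l$ with weights two, and add edges $0\to1$ and $n\to1$ of weight one. For $X_1(0)=\mathbf B_1b$ we get $\Lap v_n=\frac12W(b+\Lap v_n)$. Thus
\[
\Lap y_{n+l}=2PV(2I-W)^{-1}b-PVb.
\]
This is stable for every $b\in\R^d$, and (a) gives the claim.

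(c) Let $x_0$ generate $h$, and put $X_0=\col(x_0,0)$. With zero network input, $z$, $x_c$ and $u$ stay zero, so $\mathbf C(sI-\mathbf A)^{-1}X_0=P\T\Lap h$. The resolvent identity gives $F=(I-T)\mathbf C(sI-\mathbf A)^{-1}$, and \eqref{hid} follows.
\end{proof}

The problems do not require the messages to converge, so we restrict attention to the part of $v$ that can affect an output. Let $\mathcal V$ be the span over $\R(s)$ of the rows of all matrices $PV$. It is invariant under right multiplication by words. If the rows of $O$ form a basis of $\mathcal V$, then
\[
OW=W_OO
\]
defines a square matrix $W_O$ of size at most $d$, and $(VW)_O=V_OW_O$. Changing $O$ conjugates $W_O$, so its characteristic polynomial does not depend on $O$.

\begin{lemma}\label{lrad}
(a) For every word $W$, the characteristic polynomial of $W_O$ has stable coefficients. For $\operatorname{Re}s\ge0$ its roots lie in the closed unit disc.

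(b) For every model, $\det(I-T_O)\not\equiv0$. Condition \ref{c1} holds, and for every hidden output $h$ the imaginary poles of $\Lap h$ have order at most $d$.
\end{lemma}

\begin{proof}
The stable rational functions form a localization of $\R[s]$, and hence a principal ideal domain. By Lemma \ref{lnet}(a), the module generated over this ring by the rows of all $PV$ lies in a free module of rank $d$, so it is free. Take a basis of it as the rows of $O$. Then $O$, all $W_O$ and all $OF$ are stable, and $P=P_0O$ with $P_0$ stable. Let $\Omega_0$ be the open right half plane minus the finitely many points where $O(s)$ loses rank.

(a) If $W$ has length at least two, then $O(2I-W)^{-1}$ is stable by Lemma \ref{lnet}(b). Since $(2I-W_O)\,O(2I-W)^{-1}=O$, we get
\begin{equation}\label{two}
\det(2I-W_O(s))\neq0\qquad(s\in\Omega_0).
\end{equation}

Now let $W$ be any word of positive length. For large $|s|$, the eigenvalues of $W_O(s)$ are eigenvalues of $W(s)$, so they tend to zero as $s\to\infty$. Hence $\det(\lambda_0I-W_O)\not\equiv0$ for every $\lambda_0\neq0$. Hurwitz's theorem on zeros of limits of analytic functions then gives the following.
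\begin{itemize}
\item[$(*)$] Let $\lambda_0\ne0$ be an eigenvalue of $W_O(s_0)$ with $\operatorname{Re}s_0>0$, and let $\lambda_n\to\lambda_0$. Then there are $s_n\to s_0$ such that $\lambda_n$ is an eigenvalue of $W_O(s_n)$ for all large $n$.
\end{itemize}
Suppose that the spectral radius of $W_O(s)$ exceeds one somewhere in $\operatorname{Re}s\geq0$. It is continuous and tends to zero at infinity, and $\Omega_0$ is connected and dense in the half plane. So $W_O(s_0)$ has an eigenvalue $\lambda_0$ of modulus one for some $s_0\in\Omega_0$. Choose $\lambda_n\to\lambda_0$ with $\lambda_n^n=2$. For large $n$, property $(*)$ contradicts \eqref{two} for the word $W^n$.

(b) By (a) and $(*)$ with $\lambda_n=1+1/n$, the function $\det(I-T_O)$ has no zero in $\operatorname{Re}s>0$. There, by (a), all eigenvalues of $I-T_O(s)$ have positive real part. The sum of their principal arguments is a continuous argument of the determinant, with values in $(-d\pi/2,d\pi/2)$.

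Along a small half circle around an imaginary zero of order $\mu$, this argument changes by $\mu\pi+o(1)$. Hence $\mu\le d$. Finally, \eqref{hid} gives
\[
\Lap h=P_0(I-T_O)^{-1}OFX_0,
\]
and the assertions on $h$ follow from Cramer's rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Necessity.} Condition \ref{c1} follows from Lemma \ref{lrad}. Consider a root with one follower, joined by an edge of weight one. The root receives nothing, so it can produce any hidden output $h$ with zero message. The follower then receives $\zeta=y-h$ and $\hat\zeta=\eta$, and achieves $y-h\to0$ from every initial state. By superposition, this holds for all $h\in\cH$. So the follower's protocol, with $\hat\zeta=M_cx_c$ substituted, is a regulator for the generator of $\cH$.

Now fix one follower and start it at zero. Then $\Lap(h-y)=\Gamma\Lap h$, where
\[
\Gamma=I-P\mathbf C(sI-\mathbf A+\mathbf B\mathbf C)^{-1}\mathbf BP\T.
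\]
This matrix is invertible, since $\Gamma(\infty)=I$. Let $r$ be a common denominator of $\Gamma^{-1}$. For every $h\in\cH$, the transform $r\Lap h$ is stable. Thus $r(\partial)h$ decays and equals its persistent part, so it vanishes. Hence $\dim\cH\le p\deg r$.

\emph{Sufficiency.} Write $\approx$ for equality up to an exponentially decaying function. The error $x_i-\hat x_i$ evolves under $A_i-K_iC_i^m$. The spectral subspace of this matrix for $\operatorname{Re}s\ge0$ is the undetectable subspace of $(C_i^m,A_i)$, on which it equals $A_i$. So the persistent part of $y_i-C_i\hat x_i$ lies in $\cH$, and there is a $w_i$ with
\[
y_i-C_i\hat x_i\approx C_0w_i,\qquad \dot w_i=A_0w_i.
\]
By \eqref{o2}, $\theta_i\approx\sum_j\ell_{ij}w_j$. Therefore $e_i=e^{-A_0t}(w_i-\chi_i)$ satisfies $\dot e_i\approx-\sum_j\ell_{ij}e_j$, because $e^{\pm A_0t}$ grows at most polynomially. The spectral properties of $L$ give $e_i\approx w_*$ for a common constant vector $w_*$.

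With $y_*=C_0e^{A_0t}w_*$, we obtain
\[
\hat\eps_i\approx y_i-C_0(w_i-\chi_i)\approx y_i-y_*.
\]
Lemma \ref{lreg}(a) now gives $y_i-y_*\to0$. Adding one vector to all $\chi_i(0)$ leaves the $w_i$ and $\theta_i$ unchanged and subtracts that vector from $w_*$. Hence every $y_*$ occurs.
\end{proof}

\section{Scalable Regulated Output Synchronization}

\subsection{Architecture of the protocol}

The first module now reconstructs $y_i-y_r$, and the second is again a regulator. Since $\cH$ may be infinite-dimensional, no target model can hold the hidden modes of all agents. Instead, the agents share a filter that sorts each agent's hidden modes into neutrally stable layers, with one message channel for each layer.

The exchange of observer outputs among heterogeneous non-introspective agents goes back to \cite{grip12}. Within one layer we use a standard passivity argument, as in \cite{tuna,chopra}. The layering is what removes the need for high gain.

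\subsection{Protocol design}

Suppose that Conditions \ref{c1} and \ref{c3} hold.

\textbf{Step 1: choosing the common filter.} Let $\alpha$ be the characteristic polynomial of $A_r$, and let $\beta$ be a nonzero $p\times p$ minor of $R$. Let $q$ be the monic polynomial whose roots are the distinct imaginary roots of $\alpha\beta$, each taken once. Let $m\ge1$ bound their multiplicities in $\alpha\beta$. Define
\[
Q=\col(\alpha R,\;q^{m-1}I_p,\;\dots,\;qI_p,\;I_p).
\]
Let $k$ be the number of rows of $Q$, and fix $\nu>\deg Q$. With the state $f=\col(\varphi,\dots,\partial^{\nu-1}\varphi)$, the filter
\begin{equation}\label{filter}
(\partial+1)^\nu\varphi=\eps,\qquad \psi=Q(\partial)\varphi
\end{equation}
takes the form $\dot f=A_ff+B_f\eps$, $\psi=C_ff$, where $A_f$ is Hurwitz.

\textbf{Step 2: remodeling the agents.} Combine agent $i$, the exosystem, and a copy of \eqref{filter} driven by $\eps_i=y_i-y_r$. This copy is only a modeling device. From the state $(x_i,x_r,f_i)$, factor out the unobservable subspace for the output $(\psi_i,z_i)$. This gives an observable system
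\begin{equation}\label{ext}
\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i,\qquad \psi_i=\bar C_i\bar x_i,\qquad z_i=\bar C_i^m\bar x_i.
\end{equation}
The last block of $\psi_i$ is $\varphi_i$, so $\psi_i\equiv0$ implies $\eps_i\equiv0$. Hence $\eps_i=E_i\bar x_i$ for some matrix $E_i$.

\textbf{Step 3: designing collaborative observers.} Let $\cN_{i,0}$ be the undetectable subspace of $(\bar C_i^m,\bar A_i)$, and let $K_i$ be a partial observer gain for this pair. For $l=1,\dots,k$, let
\[
\cN_{i,l}=\{\bar x\in\cN_{i,0}:\text{ the first $l$ components of }\bar C_ie^{\bar A_it}\bar x\text{ vanish identically}\}.
\]
These subspaces are nested and $\bar A_i$-invariant, and $\cN_{i,k}=0$ by observability.

On $\cN_{i,l-1}/\cN_{i,l}$, the $l$th row of $\bar C_i$ and the map $\bar A_i$ induce an observable pair $(c_{i,l},\Lambda_{i,l})$. By Lemma \ref{llayer} below, we can choose coordinates in which $\Lambda_{i,l}$ is skew-symmetric. As the $l$th column of a matrix $H_i$, take any vector of $\cN_{i,l-1}$ whose class has coordinates $c_{i,l}\T$. Take zero if the quotient is trivial. The observer is
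\begin{equation}\label{r1}
\begin{aligned}
\dot g_i&=A_fg_i+B_f\tilde\zeta_i,\\
\dot{\hat x}_i&=\bar A_i\hat x_i+\bar B_iu_i+K_i(z_i-\bar C_i^m\hat x_i)+H_i(C_fg_i-\hat\zeta_i-\iota_i\eta_i),\\
\eta_i&=\bar C_i\hat x_i.
\end{aligned}
\end{equation}

\textbf{Step 4: obtaining the protocols.} Generate $u_i$ by a regulator for model $i$ and \eqref{exo}, with $\eps$ replaced by
\begin{equation}\label{r2}
\hat\eps_i=E_i\hat x_i.
\end{equation}
Besides its own model and $\iota_i$, an agent uses only the exosystem matrices and the common filter.

\begin{theorem}\label{thm2}
Let the spectrum of $A_r$ be imaginary. Problem \ref{p2} is solvable if and only if Conditions \ref{c1} and \ref{c3} hold and every model in $\cF$ has a regulator for \eqref{exo}.

In that case, protocol \eqref{r1}--\eqref{r2} solves it. If the regulators are internally stabilizing, then the whole closed-loop network with $x_r=0$ is asymptotically stable.
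\end{theorem}

\begin{remark}
The conditions of both theorems remain necessary if the protocols only have to work on graphs with unit weights and in-degree at most two. Indeed, the necessity proofs use only a single agent, a single unit edge, and Lemma \ref{lnet}. In that lemma, replace each node by two copies with the same model and initial state. Replace each edge of weight two by all four unit edges between the copies, and each unit edge by two parallel ones. Keep one copy of node $0$ as the root, with a unit edge to the other. Each copy then follows the original trajectory.
\end{remark}

We need one lemma for each direction of the proof.

\begin{lemma}\label{llayer}
Under Conditions \ref{c1} and \ref{c3}, each $\Lambda_{i,l}$ is similar over $\R$ to a skew-symmetric matrix.
\end{lemma}

\begin{proof}
Omit the index $i$, and take $0\ne\bar x\in\cN_0$. By observability, the free output $\psi=\bar Ce^{\bar At}\bar x$ is nonzero. We claim that its exponents are imaginary and that its first nonzero component is bounded.

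Lift $\bar x$ to a state $(x,x_r,f)$ in the spectral subspace for $\operatorname{Re}s\geq0$. Along the free motion $z\equiv0$, so $y$ is a hidden output. By Condition \ref{c1}, the exponents of $y$, and hence of $\eps$, are imaginary. On signals without the exponent $-1$, the operator $(\partial+1)^\nu$ preserves each exponent and the degree of its polynomial coefficient. Since $(\partial+1)^\nu\psi=Q(\partial)\eps$, we have $\eps\neq0$, and it suffices to prove the claim for $Q(\partial)\eps$.

The first block of $Q(\partial)\eps$ is $R(\partial)h$, where $h=\alpha(\partial)y$ is a hidden output. A nonzero signal with imaginary exponents does not tend to zero. So if this block is nonzero, the claim follows from Condition \ref{c3}.

If the block is zero, then applying the adjugate of the submatrix of $R$ with determinant $\beta$ gives $(\alpha\beta)(\partial)\eps=0$. Hence $q(\partial)^m\eps=0$. The first nonzero block is then $q(\partial)^j\eps$ for the largest $j$ for which this signal is nonzero. It is annihilated by $q(\partial)$, so it is bounded. This proves the claim.

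Consequently, all outputs of $(c_l,\Lambda_l)$ are bounded signals with imaginary exponents. The pair is observable, so the minimal polynomial of $\Lambda_l$ is the least polynomial annihilating these outputs. Its roots are therefore simple and imaginary, which proves the lemma.
\end{proof}

\begin{lemma}\label{lsimple}
Let $\Theta$ be a square rational matrix with $\det(I-\Theta)\not\equiv0$, and let $s_0$ be imaginary. Suppose that $\|\Theta(s)^n\|\le\kappa$ for all $n\ge0$ and all $s$ with $\operatorname{Re}s>0$ in a fixed neighborhood of $s_0$. Then $Y=(I-\Theta)^{-1}$ has at most a simple pole at $s_0$.
\end{lemma}

\begin{proof}
For $\mu>0$ and such $s$ close to $s_0$, we have
\[
(I+\mu Y)^{-1}=I-\mu\big((1+\mu)I-\Theta\big)^{-1}=I-\mu\sum_{n\geq0}\frac{\Theta^n}{(1+\mu)^{n+1}}.
\]
This matrix has norm at most $1+\kappa$.

Suppose that $Y(s)=(s-s_0)^{-l}(Y_0+o(1))$ with $l\ge2$ and $Y_0\ne0$. Put $s=s_0+\rho\sigma$ and $\mu=\rho^l$, where $\operatorname{Re}\sigma>0$, and let $\rho\downarrow0$. For $\tau=\sigma^{-l}$ and every vector $b$, we obtain
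\[
\|(I+\tau Y_0)b\|\ge\|b\|/(1+\kappa).
\]
Since $l\ge2$, these values of $\tau$ are dense in $\mathbb C$, so the inequality holds for all $\tau$. Then $(I+\tau Y_0)^{-1}$ is a bounded entire function of $\tau$. By Liouville's theorem $Y_0=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Sufficiency.} The filter copies of Step 2 are not implemented, so we may choose their initial states. As $\tilde L$ is invertible, we can arrange $g_i=\sum_j\tilde\ell_{ij}f_j$ at $t=0$, and hence for all $t$. Moreover, $\hat\zeta_i+\iota_i\eta_i=\sum_j\tilde\ell_{ij}\eta_j$. The errors $e_i=\bar x_i-\hat x_i$ therefore obey
\begin{equation}\label{err}
\dot e_i=(\bar A_i-K_i\bar C_i^m)e_i-H_i\sum_j\tilde\ell_{ij}\bar C_je_j.
\end{equation}

Let $\mathcal E_l=\cN_{1,l}\times\dots\times\cN_{N,l}$. If $e\in\mathcal E_{l-1}$, then $\bar C_i^me_i=0$ and the first $l-1$ entries of every $\bar C_je_j$ vanish. Column $l$ of $H_i$ lies in $\cN_{i,l-1}$, and the later columns lie in $\cN_{i,l}$. Hence the chain $\mathcal E_0\supseteq\dots\supseteq\mathcal E_k=0$ is invariant under \eqref{err}.

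Modulo $\mathcal E_0$, the term with $H_i$ vanishes, and the induced map is Hurwitz by the choice of the $K_i$. On $\mathcal E_{l-1}/\mathcal E_l$, the induced system is
\[
\dot w_i=\Lambda_{i,l}w_i-c_{i,l}\T\sum_j\tilde\ell_{ij}o_j,\qquad o_j=c_{j,l}w_j,
\]
where $o_j=0$ if the quotient of agent $j$ is trivial. By skew-symmetry,
\[
\frac{d}{dt}\sum_i\delta_i\|w_i\|^2=-o\T(\Delta\tilde L+\tilde L\T\Delta)o.
\]
By \eqref{diag}, this is negative unless $o=0$. If $o\equiv0$, then $\dot w_i=\Lambda_{i,l}w_i$ and $c_{i,l}w_i\equiv0$, so $w_i=0$ by observability. LaSalle's principle shows that this induced system is Hurwitz too. Thus \eqref{err} is Hurwitz.

It follows that $\hat\eps_i-(y_i-y_r)=-E_ie_i$ decays exponentially, and Lemma \ref{lreg}(a) gives $y_i-y_r\to0$. If the regulators are internally stabilizing and $x_r=0$, then $x_i$ and $\xi_i$ tend to zero. So, in turn, do $f_i$, $g_i$, $\bar x_i$ and $\hat x_i$.

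\medskip
\emph{Necessity.} The case $N=1$ provides the regulators, and Lemma \ref{lrad} gives Condition \ref{c1}. To construct $R$, we triangularize all protocols simultaneously. We then bound the diagonal blocks by traces, a classical device that goes back to Burnside (see \cite[\S9]{lam}).

\emph{(i) A common triangular form.} Choose the rows of $O$ among the rows of the matrices $PV$, starting with the $p$ rows of $P$. Let $O^\dagger$ be a rational right inverse of $O$. By Lemma \ref{lnet}(a), $OF$ and $OT$ are stable for every model, and $T_O=(OT)O^\dagger$.

Let $\mathfrak A$ be the algebra over $\R(s)$ spanned by all $W_O$, and let
\[
J=\{M\in\mathfrak A:\ \tr(MM')=0\text{ for all }M'\in\mathfrak A\}.
\]
This is a two-sided ideal. Each $M\in J$ has $\tr M^n=0$ for all $n\ge1$, so $M$ is nilpotent. A nil ideal of a finite-dimensional algebra is nilpotent \cite[\S4]{lam}.

Let $\mathcal X$ be the space of rational columns on which $\mathfrak A$ acts. The chain $\mathcal X\supseteq J\mathcal X\supseteq J^2\mathcal X\supseteq\cdots$ is $\mathfrak A$-invariant and ends in zero. A basis adapted to it gives an invertible real rational matrix $S$ such that $SMS^{-1}$ is block lower triangular for all $M\in\mathfrak A$, with zero diagonal blocks for $M\in J$.

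Choose words $W_1,\dots,W_b$ such that the $(W_a)_O$ form a basis of $\mathfrak A/J$. The trace form is nondegenerate on $\mathfrak A/J$. So there are $M_1,\dots,M_b\in\mathfrak A$ for which $\tr(M_a(W_{a'})_O)$ equals one if $a=a'$ and zero otherwise. For every word $W$,
\begin{equation}\label{trace}
W_O-\sum_{a=1}^b\tr\big((WW_a)_O\big)M_a\in J,
\end{equation}
because this element is trace-orthogonal to $J$ and to each $(W_a)_O$.

Put $U=SOP\T$. It has rank $p$, since the first $p$ rows of $OP\T$ form $I_p$. Let $U_1,U_2,\dots$ be its row blocks, matching the triangular form. Let $Z$ be the set of poles of
\begin{equation}\label{list}
O^\dagger,\quad S,\quad S^{-1},\quad U,\quad M_1,\dots,M_b.
\end{equation}
This set is finite and closed under conjugation, and it is the same for all models.

\emph{(ii) Frequencies outside $Z$.} Let $s_0\notin Z$ be imaginary. By Lemma \ref{lrad}(a), the traces in \eqref{trace} have modulus at most $d$ on $\operatorname{Re}s\geq0$. Hence, near $s_0$ in this half plane, the diagonal blocks of $SW_OS^{-1}$ are bounded uniformly over all words $W$.

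Fix a model and put $\Theta=ST_OS^{-1}$, which is analytic at $s_0$. Taking $W=T^n$ shows that each diagonal block $\Theta_{jj}$ has uniformly bounded powers near $s_0$. Also $\det(I-\Theta_{jj})\not\equiv0$ by Lemma \ref{lrad}(b). By Lemma \ref{lsimple}, $(I-\Theta_{jj})^{-1}$ has at most a simple pole at $s_0$.

For a hidden output $h$ of this model, multiplying \eqref{hid} by $SO$ gives
\[
(I-\Theta_{jj})U_j\Lap h=(SOFX_0)_j+\sum_{l<j}\Theta_{jl}U_l\Lap h.
\]
The first term on the right is analytic at $s_0$. We conclude:
\begin{itemize}
\item[$(**)$] If $U_l\Lap h$ is analytic at $s_0$ for all $l<j$, then $U_j\Lap h$ has at most a simple pole at $s_0$.
\end{itemize}

\emph{(iii) Construction of $R$.} Take a real polynomial $r$ whose set of zeros is $Z$. Choose the multiplicities so large that $R=rU$ is polynomial and vanishes to order at least $d$ on $Z$. By Lemma \ref{lrad}(b), for any hidden output $h$, the product $R\,\Lap h$ has no poles in the open right half plane or at imaginary points of $Z$.

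Suppose that the first non-decaying component of $R(\partial)h$ lies in block $j$. For $l<j$, the block $rU_l\Lap h$ is then stable, so $U_l\Lap h$ is analytic at every imaginary $s_0\notin Z$. By $(**)$, all imaginary poles of $rU_j\Lap h$ are simple. Hence block $j$ of $R(\partial)h$ is bounded, which proves Condition \ref{c3}.
\end{proof}

Call an imaginary number \emph{defective} if it is a multiple pole of $\Lap h$ for some hidden output $h$ of some model in $\cF$. If the pairs $(C,A)$ are detectable, these are the imaginary eigenvalues at which $A$, restricted to the unobservable subspace of $(C^m,A)$, has a nontrivial Jordan block.

\begin{corollary}\label{cor}
Let $p=1$.

(a) Under Condition \ref{c1}, Condition \ref{c3} holds if and only if there are finitely many defective points and the orders of the poles at these points are bounded over $\cF$.

(b) There is a constant $c(k)$, depending only on $k$, with the following property. If Problem \ref{p2} has a solution with message dimension $k$ in which every model with its protocol has order at most $n$, then there are at most $c(k)\,n$ defective points.
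\end{corollary}

\begin{proof}
(a) Condition \ref{c3} holds if and only if some nonzero polynomial $r$ makes every $r(\partial)h$ bounded. For the forward direction, take the first nonzero entry of $R$. Boundedness means that $r$ vanishes to order at least $l-1$ at each imaginary pole of order $l$, which gives the claim.

(b) Apply $(**)$ to the first nonzero block of $U$. Every defective point then lies in $Z$ or is a zero of the first nonzero entry of $U$. It remains to bound the degrees of the entries in \eqref{list}. Here the degree of a rational function is the larger of the degrees of its reduced numerator and denominator.

The subspaces of $\mathcal V$ and of $\mathfrak A$ spanned using words of length at most $l$ grow strictly with $l$ until they become stationary. So $O$ and a basis of $\mathfrak A$ come from at most $d+d^2$ words of length at most $d^2$. From these, $O^\dagger$, bases of $J$ and of the $J^l\mathcal X$, and $S$, $S^{-1}$, $U$ and the $M_a$ are obtained by matrix multiplication and Gaussian elimination. The number of field operations is bounded in terms of $d=k+1$.

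The entries of each $T$ have degree at most $n$. The degree of a sum, difference, product or quotient is at most the sum of the degrees. So the matrices in \eqref{list} can be chosen with all degrees at most $c_1(k)\,n$, and (b) follows.
\end{proof}

\section{Examples}

In all three cases the reference is constant, $C^m=0$, and the models are right-invertible. Regulators therefore exist by Lemma \ref{lreg}(b). None of these families is covered by \cite{source}.

\begin{itemize}
\item \emph{Case 1:} Let $\cF$ consist of all single-input single-output models with a nonzero transfer function, spectrum in the closed left half plane, semisimple nonzero imaginary eigenvalues, and Jordan blocks of size at most two at zero. Condition \ref{c3} holds with $R=s$, and Step 1 gives $Q=\col(s^2,s,1)$. So one design with three-dimensional messages solves Problem \ref{p2} for all orders, relative degrees and oscillation frequencies. Problem \ref{p1} is not solvable, since $\cH$ contains every sinusoid.

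\item \emph{Case 2:} Let $\cF$ consist of the fourth-order models $(\partial^2+\omega^2)^2y=u$, for $\omega$ in a set $\Omega\subset(0,\infty)$. By Theorem \ref{thm2} and Corollary \ref{cor}(a), Problem \ref{p2} is solvable if and only if $\Omega$ is finite. In that case $R=\prod_{\omega\in\Omega}(s^2+\omega^2)$ gives $Q=\col(sR,1)$, so $k=2$, and the protocols have order at most $4|\Omega|+O(1)$. By Corollary \ref{cor}(b), this linear growth in $|\Omega|$ is optimal, up to a constant factor, for every fixed $k\ge2$.

\item \emph{Case 3:} Let $p=2$, and let $\cF$ consist of the models
\[
(\partial^2+\omega^2)y^{(1)}=u^{(1)},\qquad(\partial^2+\omega^2)y^{(2)}=y^{(1)}+u^{(2)},\qquad\omega>0,
\]
where the superscripts index components. Every nonzero imaginary point is defective. Nevertheless, Condition \ref{c3} holds with $R=I_2$, so Problem \ref{p2} is solvable. The same is true for the family $\cF'$ obtained by exchanging the two outputs.

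For $\cF\cup\cF'$ the problem is not solvable. The first nonzero row $(r_1\;\;r_2)$ of $R$ would have to map every hidden output to a bounded signal. The hidden outputs $\col(2\omega\cos\omega t,\;t\sin\omega t)$ force $r_2$ to vanish at every nonzero imaginary point, so $r_2=0$. Symmetrically $r_1=0$, a contradiction.
\end{itemize}

\end{document}
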